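# A Short Proof of the Graphical Criterion for the Generalized Independent Noise Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery with latent variables relies on theorems that turn testable constraints into statements about a graph. One of them is the graphical criterion for the Generalized Independent Noise (GIN) condition, the main theorem of Xie et al. (2020). Its hard direction must produce a small separating set, and the established route to such a set uses the Lindström–Gessel–Viennot lemma and Menger's theorem. In this paper, we read the set off the mixing matrix and bound its size by changing one edge coefficient at a time. Apart from the Darmois–Skitovitch theorem, the proof needs only elementary linear algebra. It gives the criterion for every linear non-Gaussian acyclic model, in the general form later stated by Xie et al. (2024a). We also settle the 2020 wording. Its "if" part follows from our argument. Its "only if" part is false as printed, and we prove it under three further hypotheses, none of which can be dropped.

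## 1 Introduction

When the causal variables of interest are hidden, their structure has to be inferred from the constraints that they impose on measured variables. Tetrad constraints (Silva et al., 2006) and general rank constraints (Sullivant et al., 2010) use covariances for this purpose. Non-Gaussian noise provides further constraints, including the independent noise condition (Shimizu et al., 2011) and the Triad condition (Cai et al., 2019). Xie et al. (2020) extended both to the GIN condition, which asks that the linear combinations of $\mathbf Y$ uncorrelated with $\mathbf Z$ be independent of $\mathbf Z$. Their Theorem 2 describes GIN graphically in the Linear Non-Gaussian Latent variable Model (LiNGLaM), by means of an exogenous set that d-separates $\mathbf Y$ from $\mathbf Z$.

Later, Xie et al. (2024a) formulated the criterion for all linear non-Gaussian acyclic models, with one-sided t-separation in place of exogeneity and d-separation. The proof closest to ours is that of Dai et al. (2022, Theorems 1 and 2), who describe the combinations of $\mathbf Y$ that are independent of $\mathbf Z$ through vertex cuts. They use the Darmois–Skitovitch theorem to pass from independence to a rank, the Lindström–Gessel–Viennot lemma to pass from the rank to disjoint paths, and Menger's theorem to pass from disjoint paths to a cut. They also give a proof by the trek separation theorem. However, that theorem rests on the same two combinatorial results (Sullivant et al., 2010), and recent work still obtains the rank formula from them (Dai et al., 2026).

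Disjoint paths appear in neither the hypothesis nor the conclusion of the criterion. Can the proof do without them? We find that it can. Collect the variables whose effect on $\mathbf Y$ is a linear combination of the effects of the ancestors of $\mathbf Z$. The boundary of this collection is the required cut, and a rank-one update shows that it is small.

Both ingredients have precedents. This boundary is the *barrier* of a flat in the theory of strict gammoids (Mason, 1972; see Albrecht, 2018, proof of Lemma 2.2.6), where it is studied through path systems. Rank-one updates of a matrix of maximal rank are standard in algebraic matching theory (e.g., Geelen, 1999), and Weaver (2026) uses them for a version of Menger's theorem whose separators are pairs of subspaces. What we add is the direct bound on the barrier, which needs no path systems and no induction.

This paper makes three contributions. 1) We give a short proof of the known fact that low rank forces a small cut. 2) We derive from it the full GIN criterion, including both of its rank conditions. 3) We deduce the valid parts of the 2020 wording and give counterexamples to the rest.

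## 2 Problem Definition

Let $\mathcal G$ be a directed acyclic graph on a finite set of variables $\mathbf V$, generated by
$$\mathbf V=B\mathbf V+\varepsilon .$$
The coefficient $b_{vu}$ is zero unless $u\to v$ is an edge. The noise terms are independent and non-Gaussian, with mean zero and finite positive variances. Their diagonal covariance matrix is $\Lambda$. With $M=(I-B)^{-1}$, we have $\mathbf V=M\varepsilon$, and the covariance matrix of $\mathbf V$ is $\Sigma=M\Lambda M^\intercal$.

Subscripts select submatrices, and $\mathrm{Dim}(\cdot)$ counts variables. A single vertex is a directed path, so each variable is its own ancestor. The *weight* of a directed path is the product of its coefficients. Since $M=I+B+B^2+\cdots$, the entry $M_{v,u}$ is the total weight of the directed paths from $u$ to $v$. In particular, every principal submatrix of $M$ is unit triangular in a causal order, and hence invertible.

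Throughout, $\mathbf Y$ and $\mathbf Z$ are nonempty subsets of $\mathbf V$, and $\mathbf A$ is the set of ancestors of $\mathbf Z$.

**Definition 1 (GIN condition).** $(\mathbf Z,\mathbf Y)$ satisfies GIN if the equation $\omega^\intercal\Sigma_{\mathbf Y,\mathbf Z}=0$ has a nonzero solution, and $\omega^\intercal\mathbf Y$ is independent of $\mathbf Z$ for every solution $\omega$.

The 2020 definition leaves the quantifier on $\omega$ implicit. We follow Dai et al. (2022, Definition 2).

**Definition 2 (Rank faithfulness; Spirtes, 2013).** The model is rank faithful if each submatrix of $\Sigma$ has the largest rank that it attains over all edge coefficients and all positive noise variances on $\mathcal G$.

Minors are polynomials in the parameters, so almost all parameter values are rank faithful.

**Definition 3 (Cut).** A set $\mathcal S\subseteq\mathbf V$ is a cut if it meets every directed path from $\mathbf A$ to $\mathbf Y$, endpoints included.

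In the language of treks, this says that $(\emptyset,\mathcal S)$ t-separates $\mathbf Z$ from $\mathbf Y$.

## 3 GIN Condition and Its Graphical Criteria

We begin with two lemmas that relate cuts to ranks. We then state the criterion for general models, and finally return to the LiNGLaM. The proofs are collected in the Supplementary Material, where Sections A.1–A.3 form the complete proof of the general criterion.

### 3.1 Cuts and Ranks

Everything that $\mathbf Y$ shares with $\mathbf Z$ passes through any cut.

**Lemma 1.** *If $\mathcal S$ is a cut, then $\mathbf Y=C\mathcal S+\mathbf E$, where $C$ depends only on $B$, and $\mathbf E$ is a linear function of the noise terms of variables outside $\mathbf A\cup\mathcal S$. Consequently, $\mathbf E$ is independent of $\mathbf Z$, and*
$$\Sigma_{\mathbf Y,\mathbf Z}=C\,\Sigma_{\mathcal S,\mathbf Z}.\tag{1}$$

The next lemma goes from rank to graph. This is the step usually taken through disjoint paths.

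**Lemma 2.** *If $\operatorname{rank}M_{\mathbf Y,\mathbf A}\le k$ for all values of the edge coefficients, then there is a cut with at most $k$ variables.*

The cut is explicit. At generic coefficients, let $W$ be the column space of $M_{\mathbf Y,\mathbf A}$, and put
$$\mathbf T=\{v\in\mathbf V: M_{\mathbf Y,v}\in W\},\qquad
\mathcal S=\{s\in\mathbf T: s\in\mathbf Y\text{ or }s\text{ has a child outside }\mathbf T\}.\tag{2}$$

**Example 1.** Take five latent variables, where $L_1,L_2,L_3$ are roots and
$$L_4=\alpha_1L_1+\alpha_2L_2+\beta L_3+\varepsilon_{L_4},\qquad L_5=\gamma L_3+\theta L_4+\varepsilon_{L_5}.$$
Each $L_i$ has two observed children $X_i,X_i'$ with no other parents. Write $X_4=aL_4+\varepsilon_{X_4}$ and $X_5=bL_5+\varepsilon_{X_5}$, and let all coefficients be nonzero. Let $\mathbf Z=\{X_1,X_2\}$ and $\mathbf Y=\{X_4,X_5\}$.

Here $W$ is the line through $(a,b\theta)^\intercal$. The variables outside $\mathbf T$ are $L_3,L_5,X_4,X_5$, so (2) gives $\mathcal S=\{L_4\}$. Up to scale, the only combination of $\mathbf Y$ uncorrelated with $\mathbf Z$ is
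$$aX_5-b\theta X_4=ab(\gamma\varepsilon_{L_3}+\varepsilon_{L_5})+a\varepsilon_{X_5}-b\theta\varepsilon_{X_4}.$$
It shares no noise term with $\mathbf Z$, so GIN holds.

### 3.2 Graphical Criterion in Linear Non-Gaussian Acyclic Models

**Theorem 1.** *Assume rank faithfulness. Then $(\mathbf Z,\mathbf Y)$ satisfies GIN if and only if there is a set $\mathcal S$ of $k$ variables, with $0\le k\le\min(\mathrm{Dim}(\mathbf Y)-1,\mathrm{Dim}(\mathbf Z))$, such that 1) $\mathcal S$ is a cut, and 2) $\Sigma_{\mathcal S,\mathbf Z}$ and $\Sigma_{\mathcal S,\mathbf Y}$ both have rank $k$. The "if" part needs no faithfulness assumption.*

This is the criterion of Xie et al. (2024a). The graph is arbitrary, and $\mathbf Y$ and $\mathbf Z$ may overlap. Call $\mathbf Y$ *minimal* if no proper subset of it satisfies GIN with the same $\mathbf Z$. The criterion is sometimes quoted for minimal $\mathbf Y$ only (Xie et al., 2024b, Theorem 7), but Theorem 1 does not need this restriction.

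### 3.3 Graphical Criterion in Terms of LiNGLaM

In a LiNGLaM, the variables are divided into latent and observed ones, and observed variables have no children. Moreover, each group of $d$ latent variables with the same observed children has at least $2d$ pure observed children. Our proofs do not use this last requirement, and our counterexamples satisfy it.

Let $L(\mathbf Y)$ be the set of parents of $\mathbf Y$. A latent set $\mathcal S$ is *exogenous relative to* $L(\mathbf Y)$ if no $v\in L(\mathbf Y)\setminus\mathcal S$ is an ancestor of, or is confounded with, any $s\in\mathcal S$. Here $v$ and $s$ are *confounded* if some $u\notin\mathcal S$ has directed paths to them that share only $u$ and meet $\mathcal S$ only in $s$.

For disjoint observed sets $\mathbf Y,\mathbf Z$ of a faithful LiNGLaM, Theorem 2 of Xie et al. (2020) asserts that GIN is equivalent to the following statement.

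> $(\ast)$ Some set $\mathcal S$ of $k$ latent variables, with $0\le k\le\min(\mathrm{Dim}(\mathbf Y)-1,\mathrm{Dim}(\mathbf Z))$, is exogenous relative to $L(\mathbf Y)$, d-separates $\mathbf Y$ from $\mathbf Z$, and has $\operatorname{rank}\Sigma_{\mathcal S,\mathbf Z}=\operatorname{rank}\Sigma_{\mathcal S,\mathbf Y}=k$.

The following lemma translates between the two wordings.

**Lemma 3.** *Let $\mathbf Y,\mathbf Z$ be disjoint observed sets of a LiNGLaM, and let the latent set $\mathcal S$ be exogenous relative to $L(\mathbf Y)$. Then $\mathcal S$ d-separates $\mathbf Y$ from $\mathbf Z$ if and only if it is a cut.*

Thus $(\ast)$ says exactly that the set in Theorem 1 exists and can be chosen latent and exogenous.

**Theorem 2.** *Let $\mathbf Y,\mathbf Z$ be disjoint observed sets of a LiNGLaM. Then $(\ast)$ implies GIN. Conversely, GIN implies $(\ast)$ under the following hypotheses:*

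- *H1. The model is rank faithful.*
- *H2. $\mathbf Y$ is minimal.*
- *H3. Any two parents of a latent variable are adjacent.*

*Under H1 and H2 alone, the set in Theorem 1 can still be chosen latent.*

H1 makes precise the kind of faithfulness required. H2 is assumed in the 2020 proof, although not in the statement. H3 holds whenever the latent graph is complete, as in Figure 1 of that paper. The next result shows that the printed "only if" part cannot be proved.

**Proposition 1.** *For each of H1–H3, there is a LiNGLaM with a pair $(\mathbf Z,\mathbf Y)$ for which GIN and the other two hypotheses hold but $(\ast)$ fails. The model can be chosen with identically distributed noise terms, and faithful in the usual sense that every conditional independence comes from a d-separation.*

The counterexample for H3 is Example 1, where conditioning on the cut $\{L_4\}$ opens a collider. In all three counterexamples, $\omega$ is unique up to scale and no latent set of the permitted size d-separates $\mathbf Y$ from $\mathbf Z$. They therefore depend neither on the quantifier in Definition 1 nor on how exogeneity is read.

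## 4 Discussion and Further Work

The saving lies in Lemma 2. Written out in full, the established route expands minors over path systems, cancels the intersecting systems, checks that the remaining terms do not cancel, and proves Menger's theorem. Section A.2 replaces all four steps by one comparison of kernels. The only outside result used for Theorems 1 and 2 is the Darmois–Skitovitch theorem, which the earlier proofs also use and which says nothing about graphs.

The 2020 argument also avoids path systems, but it has a gap. From the failure of d-separation, it infers a noise term that enters $\mathbf Z$ and exactly one component of $\mathbf Y$. In Example 1, the shared noise terms are $\varepsilon_{L_1}$ and $\varepsilon_{L_2}$, and each enters both components.

Although H3 cannot be dropped, we do not claim that it is the weakest hypothesis that would serve. It would be useful to describe all latent graphs on which the 2020 wording is valid.

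## 5 Conclusion

We proved the graphical criterion for GIN by constructing the cut from the mixing matrix, without disjoint paths or a min–max theorem. The proof covers all linear non-Gaussian acyclic models. It also gives the "if" part of the original LiNGLaM statement and a corrected version of its "only if" part.

## Supplementary Material

This supplement proves, in order,

- Lemma 1, Lemma 2 and Theorem 1 (the general criterion);
- Lemma 3, Theorem 2 and Proposition 1 (the 2020 wording).

## A Proofs and Illustrations

We use the following classical result.

**Darmois–Skitovitch Theorem** (Kagan et al., 1973). *Let $e_1,\dots,e_p$ be independent random variables. If $\sum_i\alpha_ie_i$ and $\sum_i\beta_ie_i$ are independent, then $\alpha_i\beta_i=0$ for each non-Gaussian $e_i$.*

Given a set $\mathcal S$, let $\mathbf D$ be the set of variables that have a directed path to $\mathbf Y$ disjoint from $\mathcal S$. Then $\mathbf D\cap\mathcal S=\emptyset$, and $\mathcal S$ is a cut exactly when $\mathbf D\cap\mathbf A=\emptyset$.

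### A.1 Proof of Lemma 1

*Proof.* Starting from $\mathbf Y$, repeatedly replace each variable outside $\mathcal S$ by the right-hand side of its structural equation. By acyclicity, this ends with $\mathbf Y=C\mathcal S+\mathbf E$. Here $C_{y,s}$ is the total weight of the directed paths from $s$ to $y$ that meet $\mathcal S$ only in $s$, and $\mathbf E$ involves only noise terms of $\mathbf D$.

The set $\mathbf D$ is disjoint from $\mathbf A\cup\mathcal S$, while $\mathbf Z$ involves only noise terms of $\mathbf A$. Hence $\mathbf E$ is independent of $\mathbf Z$, and (1) follows. ∎

### A.2 Proof of Lemma 2

*Proof.* The minors of $M$ are finitely many polynomials in the edge coefficients. Fix coefficients at which all those that are not identically zero are nonzero, so that every submatrix of $M$ has its largest possible rank. Define $W$, $\mathbf T$ and $\mathcal S$ as in (2). Then $\mathbf A\subseteq\mathbf T$ and $\operatorname{rank}M_{\mathbf Y,\mathbf T}=\dim W\le k$.

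A directed path from $\mathbf A$ to $\mathbf Y$ starts in $\mathbf T$. It either leaves $\mathbf T$ or ends in $\mathbf T\cap\mathbf Y$, and in both cases it meets $\mathcal S$. So $\mathcal S$ is a cut.

We claim that
$$\ker M_{\mathbf Y,\mathbf T}\subseteq\ker M_{s,\mathbf T}\qquad\text{for every }s\in\mathcal S.\tag{3}$$
This is clear if $s\in\mathbf Y$. Otherwise $s$ has a child $c\notin\mathbf T$. Add $1$ to the coefficient of $s\to c$, keeping the index set $\mathbf T$ fixed. A directed path uses this edge at most once, so $M_{\mathbf Y,\mathbf T}$ becomes
$$N=M_{\mathbf Y,\mathbf T}+M_{\mathbf Y,c}\,M_{s,\mathbf T}.$$
The columns of $M_{\mathbf Y,\mathbf T}$ lie in $W$, and the column $M_{\mathbf Y,c}$ does not. Therefore
$$\ker N=\ker M_{\mathbf Y,\mathbf T}\cap\ker M_{s,\mathbf T}.$$
The rank of $M_{\mathbf Y,\mathbf T}$ was already maximal, so the dimension of the kernel cannot have dropped. This proves (3).

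By (3), $\operatorname{rank}M_{\mathcal S,\mathbf T}\le\operatorname{rank}M_{\mathbf Y,\mathbf T}\le k$. Since $M_{\mathcal S,\mathbf T}$ contains the invertible submatrix $M_{\mathcal S,\mathcal S}$, we get $\mathrm{Dim}(\mathcal S)\le k$. ∎

### A.3 Proof of Theorem 1

*Proof.* **The "if" part.** This is the argument of Xie et al. (2020, Theorem 1). Apply Lemma 1. Since $\Sigma_{\mathcal S,\mathbf Z}$ has full row rank, (1) shows that $\omega^\intercal\Sigma_{\mathbf Y,\mathbf Z}=0$ is equivalent to $\omega^\intercal C=0$. A nonzero solution exists because $k<\mathrm{Dim}(\mathbf Y)$. Every solution gives $\omega^\intercal\mathbf Y=\omega^\intercal\mathbf E$, which is independent of $\mathbf Z$.

**The "only-if" part.** Suppose that GIN holds, and let $k=\operatorname{rank}\Sigma_{\mathbf Y,\mathbf Z}$. Then $k\le\min(\mathrm{Dim}(\mathbf Y)-1,\mathrm{Dim}(\mathbf Z))$.

*Step 1: from independence to rank.* Let $a\in\mathbf A$, let $z\in\mathbf Z$ be a descendant of $a$, and let $\mathbf P$ be the set of parents of $a$. In $\Sigma_{(\mathbf P,a),(\mathbf P,z)}$, row operations replace $a$ by $\varepsilon_a$, which is uncorrelated with $\mathbf P$. Hence
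$$\det\Sigma_{(\mathbf P,a),(\mathbf P,z)}=\det\Sigma_{\mathbf P,\mathbf P}\cdot\operatorname{Var}(\varepsilon_a)\,M_{z,a}.$$
This is nonzero when all edge coefficients are positive. By rank faithfulness, $M_{z,a}\ne0$ in the given model.

If $\omega^\intercal\Sigma_{\mathbf Y,\mathbf Z}=0$, then $\omega^\intercal\mathbf Y$ is independent of $z$, and the Darmois–Skitovitch theorem gives $\omega^\intercal M_{\mathbf Y,a}=0$. This holds for all $a\in\mathbf A$, so $\operatorname{rank}M_{\mathbf Y,\mathbf A}\le k$.

*Step 2: from rank to a cut.* The variables in $\mathbf A$ involve only noise terms of $\mathbf A$, so
$$\Sigma_{\mathbf Y,\mathbf A}=M_{\mathbf Y,\mathbf A}\,\Lambda_{\mathbf A,\mathbf A}\,M_{\mathbf A,\mathbf A}^\intercal .$$
Thus $\Sigma_{\mathbf Y,\mathbf A}$ and $M_{\mathbf Y,\mathbf A}$ have the same rank at all parameter values. By rank faithfulness, the bound from Step 1 holds for all edge coefficients. Lemma 2 now gives a cut $\mathcal S$ with at most $k$ variables. The left side of (1) has rank $k$, so
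$$\mathrm{Dim}(\mathcal S)=\operatorname{rank}C=\operatorname{rank}\Sigma_{\mathcal S,\mathbf Z}=k.$$

*Step 3: the remaining rank condition.* Keep $B$ fixed, and let the noise variances of all variables outside $\mathcal S$ tend to zero. By Lemma 1, $\Sigma_{\mathbf Y,\mathcal S}$ tends to $C\,M_{\mathcal S,\mathcal S}\Lambda_{\mathcal S,\mathcal S}M_{\mathcal S,\mathcal S}^\intercal$, which has rank $k$. So $\Sigma_{\mathbf Y,\mathcal S}$ has rank $k$ for some positive variances. By rank faithfulness, it has rank $k$ in the given model. ∎

### A.4 Proof of Lemma 3

*Proof.* We first check that a latent set $\mathcal S$ is exogenous relative to $L(\mathbf Y)$ if and only if
$$\text{no member of }\mathbf D\text{ is an ancestor of a member of }\mathcal S.\tag{4}$$
If exogeneity fails, the variable $v$ or $u$ in its definition violates (4). Conversely, let $u$ be the last variable in a causal order that violates (4). It has a child, so it is latent. Take a directed path from $u$ to $\mathbf Y$ that avoids $\mathcal S$, and let $v\in L(\mathbf Y)\setminus\mathcal S$ be its next-to-last vertex. Take also a directed path from $u$ to $\mathcal S$, stopped at its first vertex $s\in\mathcal S$. By the choice of $u$, the two paths share only $u$. So either $v=u$ is an ancestor of $s$, or $v$ and $s$ are confounded.

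Now assume (4), and suppose that $\mathcal S$ is not a cut. Let $a$ be the last member of $\mathbf A\cap\mathbf D$ in a causal order. It has a directed path to $\mathbf Y$ that avoids $\mathcal S$. It also has one to $\mathbf Z$, which avoids $\mathcal S$ by (4). These paths share only $a$, so together they d-connect $\mathbf Y$ and $\mathbf Z$ given $\mathcal S$.

Suppose instead that $\mathcal S$ is a cut. Any path from $\mathbf Y$ to $\mathbf Z$ starts in $\mathbf D$ and ends outside it, so it has a step from some $v\in\mathbf D$ to some $w\notin\mathbf D$. There are two cases.

- If $v\leftarrow w$, then $w\in\mathcal S$, since otherwise $w\in\mathbf D$. This non-collider blocks the path.
- If $v\to w$, follow the path for as long as its edges point forward. We cannot reach $\mathbf Z$, because $v\notin\mathbf A$, so we stop at a collider that descends from $v$. By (4), this collider has no descendant in $\mathcal S$, and it blocks the path. ∎

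### A.5 Proof of Theorem 2

*Proof.* **The "if" part.** By Lemma 3, the set in $(\ast)$ is a cut. The "if" part of Theorem 1 then gives GIN.

**The "only-if" part.** Assume GIN, H1 and H2, and take $\mathcal S$, $C$ and $k$ from the "only-if" part of Section A.3. Choose $\omega\neq0$ with $\omega^\intercal\Sigma_{\mathbf Y,\mathbf Z}=0$, so that $\omega^\intercal C=0$. The support of $\omega$ satisfies GIN with $\mathbf Z$, because any solution for that subset extends by zeros to a solution for $\mathbf Y$. By H2, no entry of $\omega$ is zero.

An observed $s\in\mathcal S$ would have no children, so its column in $C$ would be a standard basis vector if $s\in\mathbf Y$, and zero otherwise. The first case contradicts $\omega^\intercal C=0$, and the second contradicts $\operatorname{rank}C=k$. Hence $\mathcal S$ is latent.

Now assume H3 as well. By Lemma 3, it remains to prove (4). Let $\mathbf Q$ be the set of last vertices of directed paths that start in $\mathbf A$ and avoid $\mathcal S$ before their last vertex. Then $\mathbf A\subseteq\mathbf Q$, and $\mathbf Q\cap\mathbf D=\emptyset$ because $\mathcal S$ is a cut. By (1), no cut has fewer than $k$ variables. So each $s\in\mathcal S$ lies on a directed path from $\mathbf A$ to $\mathbf Y$ that avoids $\mathcal S\setminus\{s\}$, and therefore $\mathcal S\subseteq\mathbf Q$.

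Let $u$ be a parent of a latent $q\in\mathbf Q$, and let $p_0\to\cdots\to p_j=q$ be a path witnessing $q\in\mathbf Q$. All its vertices are latent. Take the least $i$ with $u\to p_i$. If $i=0$, then $u\in\mathbf A$. Otherwise H3 and the choice of $i$ give $u=p_{i-1}$ or $p_{i-1}\to u$. In every case $u\in\mathbf Q$. Thus all ancestors of $\mathcal S$ lie in $\mathbf Q$, and so outside $\mathbf D$. This is (4). ∎

### A.6 Proof of Proposition 1

*Proof.* In each case $\mathrm{Dim}(\mathbf Y)=2$, so $(\ast)$ requires a d-separating set of at most one latent variable. In Cases 1 and 2, the coefficients are chosen rank faithful.

*Case 1: without H3.* Take Example 1, where GIN holds. Both $X_4$ and $X_5$ are correlated with $X_1$, so $\mathbf Y$ is minimal. The only single variable that blocks both paths $X_i\leftarrow L_i\to L_4\to X_4$, $i=1,2$, is $L_4$. Given $L_4$, however, the path
$$X_1\leftarrow L_1\to L_4\leftarrow L_3\to L_5\to X_5$$
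is open.

*Case 2: without H2.* Let $L_1,L_2,L_3$ be roots. Let $L_1$ and $L_2$ both be parents of $X_1,\dots,X_4$, and let $L_3$ be the parent of $X_5,X_6$. Take $\mathbf Y=\{X_1,X_5\}$ and $\mathbf Z=\{X_3\}$. Up to scale, $\omega^\intercal\mathbf Y=X_5$, so GIN holds. No single variable blocks both paths $X_1\leftarrow L_i\to X_3$, $i=1,2$.

*Case 3: without H1.* Let $L_1,L_2$ be roots, and let $X_i=L_1+L_2+\varepsilon_{X_i}$ for $i=1,\dots,4$. Take $\mathbf Y=\{X_1,X_2\}$ and $\mathbf Z=\{X_3\}$. Up to scale, $\omega^\intercal\mathbf Y=\varepsilon_{X_1}-\varepsilon_{X_2}$, so GIN holds and $\mathbf Y$ is minimal. The same two paths as in Case 2 rule out $(\ast)$.

It remains to arrange faithfulness in the usual sense. We first do so with standard Gaussian noise. Almost all parameters of a linear Gaussian model on a given graph are faithful (Spirtes et al., 2000, Theorem 3.2). In Cases 1 and 2, choose parameters that are both faithful and rank faithful, and rescale the variables so that all noise variances equal $1$.

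In Case 3, it suffices to check pairs of variables. Given both latent variables, all remaining pairs are d-separated. Otherwise, suppose that the conditioning set contains $n$ observed variables and omits $h\in\{1,2\}$ latent ones. The omitted latent variables have conditional covariance matrix
$$(I+n\mathbf 1\mathbf 1^\intercal)^{-1}=I-\frac{n}{1+nh}\mathbf 1\mathbf 1^\intercal .$$
So the conditional covariance is $h/(1+nh)$ for two observed variables, $1/(1+nh)$ for a latent and an observed variable, and $-n/(1+2n)$ for $L_1,L_2$. The only zero is the marginal independence of $L_1$ and $L_2$, which is a d-separation.

Finally, give every noise term the law $(1-\delta)N(0,1)+\delta N(0,2)$, which is non-Gaussian for $0<\delta<1$. This multiplies $\Sigma$ by $1+\delta$ and so preserves all ranks. Every marginal density is continuous, and is a polynomial in $\delta$ at each point. A conditional independence is then a pointwise identity $p(x,y,w)\,p(w)=p(x,w)\,p(y,w)$. If it fails at $\delta=0$, it fails for all small $\delta$. There are finitely many such statements, so the model is faithful for small $\delta>0$. ∎
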